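# Identifiability of Second-Order Network Systems from Vertex Dissimilarities

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks whether the $\mathcal H_2$ dissimilarities of vertices, which are used to cluster a second-order network, determine its transfer function when the inertia, damping and input matrices are known and the Laplacian is not. The answer depends on an inverse measure $\mu$ of damping and on the condition number $\kappa$ of the inputs relative to the damping. For undirected networks with $n\ge 8$ vertices, we find the worst-case threshold for $\mu$ at which uniqueness is lost, up to absolute constant factors. It is $(\kappa-1)^{-2}+\kappa^{-1/2}$ for general damping, and $(\kappa-1)^{-2}+1/\ln\kappa+1/n$ for damping proportional to the masses. In the first case, no amount of damping guarantees uniqueness for a single input. In the second case, a trace condition with a best possible constant guarantees it for every input matrix. A three-vertex network illustrates the loss of uniqueness.

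## I. INTRODUCTION

Power grids and mass-damper-spring structures are commonly modeled as second-order systems on graphs, and they can be simplified by merging vertices that respond alike. Cheng, Kawano and Scherpen [1] measure the *dissimilarity* of two vertices by the $\mathcal H_2$-norm of the difference of their transfer functions. Once the matrix of these numbers is computed, their algorithm selects the clusters without consulting the graph again. Later developments are surveyed in [2].

It is therefore natural to ask how much of the network survives in the dissimilarity matrix. This matrix has one entry for each pair of vertices, as does the Laplacian, so it is conceivable that nothing is lost. The question also arises in identification. A squared dissimilarity is the stationary variance of a position difference under white noise inputs, and it can be estimated from snapshots that contain no velocities.

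For first-order networks, the corresponding problem is linear. The Gramian satisfies a Lyapunov equation, which can be solved for a symmetric state matrix under an observability condition [3]. Reconstruction from noise correlations is studied in [4], [5]. Identifiability in Lyapunov models is treated for directed graphs in [6], and with latent variables in [7].

For second-order networks, the method in [8] estimates the stiffness from the covariances of both positions and velocities. Positions alone are known to suffice in thermal equilibrium, where the input covariance is proportional to the damping matrix. The squared dissimilarities are then proportional to the effective resistances [9], which determine the Laplacian. Away from equilibrium, eliminating the velocities gives an equation that is quadratic in the Laplacian, see e.g. [10] for uniform damping. To our knowledge, the uniqueness of its solution has not been examined.

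This paper determines, in the worst case, how much damping is needed for uniqueness. There are three contributions.

First, we prove uniqueness for an arbitrary positive definite damping matrix under two explicit conditions, one near equilibrium and one for heavy damping. Neither involves the size of the network.

Second, for damping proportional to the masses, we show that much less damping is needed far from equilibrium. We also obtain a trace condition that applies to any number of inputs and whose constant cannot be improved.

Third, we construct continua of networks with a common dissimilarity matrix. For $n\ge8$, they show that the sufficient conditions have the right order in every regime. In particular, uniqueness can fail for arbitrarily overdamped networks, although it holds in the first-order limit.

Section II formulates the problem. Section III proves the uniqueness results, and Section IV gives the matching constructions and the main result, Theorem 4. An example and conclusions follow in Sections V and VI.

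*Notation:* $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean, spectral and Frobenius norms. We write $\{A,B\}=AB+BA$ and $\mathbf e_{ij}=\mathbf e_i-\mathbf e_j$. A symmetric matrix $K$ is *dominant* if $K_{ii}>\sum_{j\ne i}|K_{ij}|$ for all $i$. The relation $f\asymp g$ means $cg\le f\le Cg$ with absolute constants $c,C>0$.

## II. PROBLEM FORMULATION

Consider the network system

$$M\ddot x+D\dot x+Lx=Fu,\qquad x\in\mathbb R^n,\tag{1}$$

under the structural conditions of [1].

**Assumption 1.** *$M\succ0$ is diagonal, $D=D^T\succ0$, and $L$ is the weighted Laplacian of a connected undirected graph.*

The transfer function and the dissimilarity matrix $\mathcal D$ are

$$\eta(s)=(s^2M+sD+L)^{-1}F,\qquad \mathcal D_{ij}=\|\mathbf e_{ij}^T\eta\|_{\mathcal H_2}.$$

**Definition 1.** *Two Laplacians are **twins** for $(M,D,F)$ if they give the same dissimilarity matrix and different transfer functions.*

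If $F$ has rank $n$, then $\eta$ determines $L$. The absence of twins then means that $\mathcal D$ determines the weighted graph, and hence the reduction error of every clustering.

Two dimensionless parameters are used:

$$\mu(L)=\lambda_{\max}(D^{-1}M)\,\lambda_{\max}(D^{-1}L),\qquad \kappa=\frac{\lambda_{\max}(D^{-1}FF^T)}{\lambda_{\min}(D^{-1}FF^T)}.\tag{2}$$

A small $\mu$ means heavy damping, and all poles are real if $\mu\le1/4$. Equilibrium corresponds to $\kappa=1$, and we set $\kappa=\infty$ if $FF^T$ is singular. The damping is called *uniform* if $D=\alpha M$ for some $\alpha>0$.

**Problem 1.** *Let $\mu^*(n,\kappa)$ be the infimum of $\max\{\mu(L_1),\mu(L_2)\}$ over all twins $L_1,L_2$ on $n$ vertices and all $(M,D,F)$ whose condition number in (2) is at most $\kappa$. Let $\mu_{\rm u}^*(n,\kappa)$ be the same infimum under uniform damping. Determine the orders of these two thresholds.*

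We first normalize (1). Let the columns of $U\in\mathbb R^{n\times(n-1)}$ be an orthonormal basis of $(D^{1/2}\mathbf 1)^\perp$, and write $D^{-1/2}LD^{-1/2}=UKU^T$ with $K\succ0$. Keep the symbols $M$ and $F$ for $D^{-1/2}MD^{-1/2}$ and $D^{-1/2}F$, and put $Q=FF^T$. Then $q=U^TD^{1/2}x$ and $v=D^{1/2}\dot x$ satisfy

$$\dot q=U^Tv,\qquad M\dot v=-UKq-v+Fu.\tag{3}$$

This system is asymptotically stable, since its unforced energy decreases at the rate $|v|^2$ and $v\equiv0$ forces $q=0$. Moreover, $\mu=\|M\|\|K\|$, and $\kappa$ is the condition number of $Q$. We may multiply $Q$ by a positive number, and we may rescale time to replace $(M,K)$ by $(\tau M,K/\tau)$. Neither operation affects Problem 1.

For the impulse response of (3), define

$$X=\int_0^\infty qq^Tdt,\qquad Z=\int_0^\infty vq^Tdt,\qquad Y=\int_0^\infty vv^Tdt.$$

We call $X$ the *position Gramian*. The next lemma collects standard facts.

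**Lemma 1.** *The following statements hold.*

1) *$\mathcal D$ and $X$ determine each other.*

2) *With $G=MZKU^T$, the triple $(X,Z,Y)$ is the only solution, with $X$ and $Y$ symmetric, of*
$$Z=MYU-UKX,\qquad \{K,X\}=U^T\{M,Y\}U,\qquad \{M,Y\}+G+G^T=Q.\tag{4}$$

3) *If $2I\preccurlyeq Q\preccurlyeq2\kappa I$, then*
$$\operatorname{diag}(K^{-1},M^{-1})\preccurlyeq\begin{bmatrix}X&Z^T\\Z&Y\end{bmatrix}\preccurlyeq\kappa\operatorname{diag}(K^{-1},M^{-1}).\tag{5}$$

4) *Two Laplacians with the same $X$ are twins if and only if $(K_1-K_2)X\ne0$.*

*Proof.* We have $\mathcal D_{ij}^2=c_{ij}^TXc_{ij}$ with $c_{ij}=U^TD^{-1/2}\mathbf e_{ij}$. The vectors $c_{in}$, $i<n$, form a basis, so 1) follows by polarization. The equations (4) are a rearrangement of the three blocks of the Lyapunov equation of (3). For $Q=2I$ their solution is $(K^{-1},0,M^{-1})$, and the Gramian is linear and monotone in $Q$, which gives 3). Finally, the resolvent identity shows that $\eta_1=\eta_2$ if and only if $(L_1-L_2)\eta_1=0$. This says that $(K_1-K_2)q_1\equiv0$, or $(K_1-K_2)X=0$. □

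## III. CONDITIONS FOR IDENTIFIABILITY

In this section, $L_1$ and $L_2$ have the same dissimilarity matrix, and thus the same $X$. We write $E=K_1-K_2$ and $\mu=\max\{\mu(L_1),\mu(L_2)\}$.

### A. General Damping

The first result concerns inputs close to equilibrium.

**Theorem 1.** *If $\kappa<\infty$ and $2(\kappa-1)\sqrt{1+\mu}<\kappa+1$, then $L_1=L_2$.*

*Proof.* Scale $Q$ so that $Q=2(I+\Delta)$ with $\|\Delta\|\le\epsilon:=(\kappa-1)/(\kappa+1)$. For $\omega\ne0$, define

$$R_j=(UK_jU^T-\omega^2M+\mathrm i\omega I)^{-1},\qquad H_j=K_j^{1/2}U^TR_j,\qquad T_j=H_jUK_j^{1/2}.$$

Parseval's identity and the case $Q=2I$ of Lemma 1 give

$$\frac1\pi\int_{\mathbb R}H_jH_j^*d\omega=I,\qquad X=K_j^{-1}+\frac1\pi\int_{\mathbb R}U^TR_j\Delta R_j^*U\,d\omega.\tag{6}$$

We claim that $\|T_j\|\le\sqrt{1+\mu}$. Let $y=T_jb\ne0$ and $z=R_jUK_j^{1/2}b$. Then

$$y^*b=|y|^2-\omega^2z^*Mz+\mathrm i\omega|z|^2,\qquad |y|^2\,z^*Mz\le\mu|z|^4.$$

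With $\theta=\omega^2z^*Mz/|y|^2$, it follows that $|b|^2\ge|y|^2\big((1-\theta)^2+\theta/\mu\big)\ge|y|^2/(1+\mu)$, as claimed.

Subtract the two expressions for $X$ in (6), using $R_1-R_2=-R_2UEU^TR_1=-R_1UEU^TR_2$. Multiply by $K_2^{1/2}$ on the left and by $K_1^{1/2}$ on the right. For $\hat E=K_2^{-1/2}EK_1^{-1/2}$, we obtain

$$-\hat E=\frac1\pi\int_{\mathbb R}\big(T_2\hat EH_1\Delta H_1^*+H_2\Delta H_2^*\hat ET_1^*\big)d\omega.$$

Taking the Frobenius inner product with $\hat E$ yields

$$\|\hat E\|_F^2\le\frac{\epsilon\sqrt{1+\mu}}\pi\int_{\mathbb R}\big(\|\hat EH_1\|_F^2+\|H_2^*\hat E\|_F^2\big)d\omega=2\epsilon\sqrt{1+\mu}\,\|\hat E\|_F^2.$$

Hence $E=0$. □

Far from equilibrium, $X$ may be badly conditioned. We then work with the Gramian of the variable $q+U^TMv$.

**Theorem 2.** *If $\mu\sqrt\kappa\le1/10$, then $L_1=L_2$.*

*Proof.* Normalize so that $\|K_j\|\le1$, $\|M\|=\mu\le1/10$ and $2I\preccurlyeq Q\preccurlyeq2\kappa I$. Matrices without an index refer to the first network.

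First, (5) gives $\|MYM\|\le\mu\kappa$ and $\|KXK\|\le\kappa$. By (4),

$$M^2Y=M(Q-G-G^T)-MYM,\qquad G=M^2YUKU^T-MUKXKU^T.$$

Thus $\|M^2Y\|\le3\mu\kappa+2\mu\|G\|$ and $\|G\|\le\|M^2Y\|+\mu\kappa$, so that

$$\|G\|\le5\mu\kappa,\qquad\|M^2Y\|\le4\mu\kappa.\tag{7}$$

Second, let $p=q+U^TMv$ and define

$$W=\int_0^\infty pp^Tdt,\qquad \Xi=\int_0^\infty pq^Tdt=X+U^TMZ,\qquad V=\int_0^\infty pv^Tdt=Z^T+U^TMY.$$

By (5), $W\succcurlyeq K^{-1}\succcurlyeq I$. The definitions and (4) give

$$\Xi=W-VMU,\qquad \Xi K+K\Xi^T=U^TQU,\qquad V=U^TQ-U^TG^T-\Xi KU^T.\tag{8}$$

Put $\theta=\mu\|W^{-1}V\|$. The first identity implies $\|W^{-1}\Xi\|\le1+\theta$. The second then implies $\|W^{-1}U^TQ^{1/2}\|^2\le2(1+\theta)$. From the third,

$$\theta\le2\mu\sqrt{\kappa(1+\theta)}+5\mu^2\kappa+\mu(1+\theta)\le0.35+0.2\,\theta.$$

Hence $\theta\le7/16$.

Third, let $\delta Y,\delta Z,\delta G$ be the differences between the two networks, and let $g=\|\delta G\|_F$. From (4),

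$$\{M,\delta Y\}=-\delta G-\delta G^T,\qquad\{X,E\}=U^T\{M,\delta Y\}U,\qquad\delta Z=M\,\delta Y\,U-UEX.$$

If $A\succcurlyeq0$ and $B=B^T$, then $\|\{A,B\}\|_F^2=2\|AB\|_F^2+2\operatorname{tr}(ABAB)\ge2\|AB\|_F^2$. Therefore $\|M\delta Y\|_F$ and $\|XE\|_F$ are at most $\sqrt2g$, and $\|\delta Z\|_F\le2\sqrt2g$. Since

$$\delta G=(M^2YUE-MUKXE+M\,\delta Z\,K_2)U^T,$$

the bound (7) gives $g\le4\mu\kappa\|E\|_F+3\sqrt2\mu g$. Hence $g\le7\mu\kappa\|E\|_F$.

Finally, subtract the second identity in (8) for the two networks. The result is

$$\{W,E\}=WB+B^TW,\qquad B=W^{-1}(VMUE-U^TM\,\delta Z\,K_2).$$

In an orthonormal eigenbasis of $W$, each $E_{ij}$ is a convex combination of $B_{ij}$ and $B_{ji}$. Consequently,

$$\|E\|_F\le\sqrt2\|B\|_F\le(\sqrt2\,\theta+28\mu^2\kappa)\|E\|_F\le0.9\,\|E\|_F,$$

and $E=0$. □

### B. Uniform Damping

For $D=\alpha M$, we rescale time so that $M=I$ in (3). The eigenvalues of $K$ are then the nonzero eigenvalues of $\alpha^{-2}M^{-1}L$ in (1). The equations (4) imply

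$$\bar Y:=U^TYU=\tfrac12\{K,X\},\qquad \Phi(K):=\{K,X\}+\tfrac12\{K^2,X\}-KXK=U^TQU.\tag{9}$$

The following lemma bounds velocities by positions.

**Lemma 2.** *Under uniform damping, $\bar Y\preccurlyeq(\operatorname{tr}K)X$. If $\kappa<\infty$, then also $\bar Y\preccurlyeq(4+2\ln\kappa)\|K\|X$.*

*Proof.* By adding a small multiple of $I$ to $Q$ and passing to the limit, we may assume $X\succ0$. The matrix

$$S=X^{-1/2}\bar YX^{-1/2}=\tfrac12\big(X^{-1/2}KX^{1/2}+X^{1/2}KX^{-1/2}\big)$$

is positive semidefinite and has trace $\operatorname{tr}K$. This proves the first bound.

For the second, let $k=\|K\|$ and scale $Q$ as in (5). Then $X\succcurlyeq I/k$ and $\bar Y\preccurlyeq\kappa I$. Group the eigenvalues of $X$ into the interval $[\kappa/k,\infty)$ and at most $\lceil\frac12\ln\kappa\rceil$ intervals whose endpoints have ratio at most $e^2$. The corresponding diagonal block of $S$ has norm at most $k$ for the first group, and at most $ek$ for each other group. The norm of a positive semidefinite matrix does not exceed the sum of the norms of its diagonal blocks. Hence $\|S\|\le k(1+e\lceil\frac12\ln\kappa\rceil)\le k(4+2\ln\kappa)$. □

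**Theorem 3.** *Let $D=\alpha M$ in (1). Then $\eta_1=\eta_2$ under either of the following conditions:*

1) *$\operatorname{tr}(M^{-1}L_j)\le2\alpha^2$ for $j=1,2$, with $F$ arbitrary;*
2) *$\mu\le1/(2+\ln\kappa)$.*

*Proof.* In both cases, Lemma 2 gives $\{K_j,X\}\preccurlyeq4X$. For $\bar K=(K_1+K_2)/2$, we have

$$\Phi(K_1)-\Phi(K_2)=\{E,X\}+\tfrac12\{\{E,\bar K\},X\}-EX\bar K-\bar KXE.$$

Multiplying by $E$ and taking the trace gives

$$\operatorname{tr}E\big(\Phi(K_1)-\Phi(K_2)\big)=\operatorname{tr}E^2\big(2X-\tfrac12\{\bar K,X\}\big)+\|\bar K^{1/2}EX^{1/2}\|_F^2.\tag{10}$$

The left side vanishes by (9), and both terms on the right are nonnegative. Thus $EX=0$, and Lemma 1 applies. □

Section V shows that the constant 2 in condition 1) cannot be increased.

**Remark 1.** *Under the conditions of Theorem 3 and for $X\succ0$, the identity (10) also yields a reconstruction method. Let $\Pi$ be the orthogonal projection onto the compact convex set $\{K\succcurlyeq0:\{K,X\}\preccurlyeq4X\}$. On this set $\Phi$ is Lipschitz. If $K_1$ lies in the set and $K_2$ is the true matrix, then (10) is at least $\frac12\lambda_{\min}(K_2)\lambda_{\min}(X)\|E\|_F^2$. Hence the iteration $K\leftarrow\Pi\big(K-h(\Phi(K)-U^TQU)\big)$ converges linearly to $K_2$ for small $h>0$.*

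## IV. NETWORKS WITH EQUAL DISSIMILARITIES

We now construct twins. The idea is to attach an oscillator by springs that leave its position uncorrelated with all other positions. Section IV-A turns such a coupling into twins, and Sections IV-B and IV-C find the couplings. Section IV-D combines the results.

### A. Hidden Couplings

A *grounded system* is a system (3) with $U=I$, a diagonal $M\succ0$ and any $K\succ0$. Statements 2) and 3) of Lemma 1 hold for it with the same proof. Grounded systems are embedded into networks by a variant of the double cover of Gremban [11].

**Lemma 3.** *Let $K\in\mathbb R^{d\times d}$ be dominant, let $n\ge2d$, and put $J=2^{-1/2}[I_d,\,-I_d,\,0]^T\in\mathbb R^{n\times d}$. There is a matrix $L$ such that, for all symmetric $K_1,K_2$ near $K$, the matrices $L_j=L+J(K_j-K)J^T$ are Laplacians of connected graphs with $L_jJ=JK_j$ and $\|L_j\|\le3\|K\|$.*

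*Suppose further that the grounded systems $(M_0,K_j,Q)$ share a position Gramian $X$ with $(K_1-K_2)X\ne0$. Then $L_1,L_2$ are twins for $M=\operatorname{diag}(M_0,M_0,\|M_0\|I)$, $D=I$ and any $F$ with $FF^TJ=JQ$.*

*Proof.* Write $i'=i+d$ for $i\le d$, and give every pair of vertices a small weight $\tau>0$. For $i<j\le d$, add $|K_{ij}|$ to the edges $(i,j),(i',j')$ if $K_{ij}<0$, and to the edges $(i,j'),(i',j)$ otherwise. To the edge $(i,i')$, add the positive number $\frac12(K_{ii}-\sum_{j\ne i}|K_{ij}|-n\tau)$.

The resulting Laplacian $L$ satisfies $LJ=JK$. Its degrees are at most $\max_iK_{ii}$, so $\|L\|\le2\|K\|$. All its weights are positive and $J^T\mathbf 1=0$, which proves the first claim.

The range of $J$ and its orthogonal complement are invariant under $M$, $L_j$ and $FF^T$. Thus $\mathcal D_{kl}^2$ is the sum of $\mathbf e_{kl}^TJXJ^T\mathbf e_{kl}$ and a term from the complement, where $L_1$ and $L_2$ agree. The transfer functions differ because $(K_1-K_2)X\ne0$ implies $(L_1-L_2)\eta_1\ne0$. □

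Fix a diagonal $M\succ0$ and a symmetric $X$. For $U=I$, the first two equations of (4) define $Y$ and a skew-symmetric $Z$ as linear functions of $K$. The third reads

$$\Phi(K):=\{K,X\}+MZK-KZM=Q,$$

which agrees with (9) when $M=I$. If $K\succ0$ and $\Phi(K)=Q\succcurlyeq0$, then $X$ is the position Gramian of $(M,K,Q)$, by uniqueness in (4).

Now border the three matrices:

$$\operatorname{diag}(M,m),\qquad\operatorname{diag}(X,\xi),\qquad K_t=\begin{bmatrix}K&tw\\tw^T&a\end{bmatrix}.$$

The bordered version of $Z$ has diagonal blocks $Z$ and $0$. Its upper right block is $tz$, where $z=(M+mI)^{-1}(MX-m\xi I)w$. Therefore

$$\Phi(K_t)=\begin{bmatrix}Q+t^2(Mzw^T+wz^TM)&t\,\mathcal Nw\\t\,(\mathcal Nw)^T&2a\xi-2mt^2z^Tw\end{bmatrix},\tag{11}$$

where

$$\mathcal N=X+\xi I+MZ+(aM-mK)(M+mI)^{-1}(MX-m\xi I).\tag{12}$$

**Lemma 4.** *Let $K\in\mathbb R^{d\times d}$ be dominant, $Q=\Phi(K)\succ0$ and $m,a,\xi>0$. Suppose that $\mathcal N$ is singular and that $\operatorname{diag}(Q,2a\xi)$ has condition number less than $\kappa$. Then, for each $n\ge2d+4$, there is a continuum of pairwise twins on $n$ vertices with input condition number less than $\kappa$ and*

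$$\mu\le3\max\{\|M\|,m\}\max\{\|K\|,a\}.$$

*Their damping is uniform if $M=I$ and $m=1$.*

*Proof.* Take $w\ne0$ in the kernel of $\mathcal N$ and a small $t\ne0$. Then (11) is block diagonal and positive definite. Write its last entry as $2a'\xi$, and append an uncoupled oscillator with mass $m$, stiffness $a'$ and input intensity $2a'\xi$. Its position Gramian is $\xi$.

A rotation of the last two coordinates now fixes the mass matrix, the input covariance $Q'$ and the position Gramian. It changes the coupling block of the stiffness to $tw[\cos\phi,\ \sin\phi]$. We thus obtain distinct stiffness matrices, all near $\operatorname{diag}(K,a,a)$, with one positive definite position Gramian. Apply Lemma 3 with $FF^T=\operatorname{diag}(Q',Q',\|Q'\|I)$. □

### B. Constructions of Fixed Size

The first construction matches Theorem 1.

**Proposition 1.** *For $n\ge6$ and $\kappa>1$, we have $\mu_{\rm u}^*(n,\kappa)\le C\max\{1,(\kappa-1)^{-2}\}$ with an absolute constant $C$.*

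*Proof.* Let $d=1$, $M=m=1$ and $\theta=\min\{2,(1+\kappa)/2\}$. Choose

$$a=\frac{2(\sqrt\theta+1)}{(\sqrt\theta-1)^2},\qquad K=a\sqrt\theta,\qquad X=\frac{\sqrt\theta}a,\qquad\xi=\frac1a.$$

Then $\mathcal N=X+\xi-\frac12(K-a)(X-\xi)=0$, while $Q=2\theta$ and $2a\xi=2$. Lemma 4 applies. □

The second construction uses unequal masses and matches Theorem 2.

**Proposition 2.** *There are absolute constants $C,\kappa_0$ such that $\mu^*(n,\kappa)\le C\kappa^{-1/2}$ for $n\ge8$ and $\kappa\ge\kappa_0$. Moreover, for each $n\ge6$, there are single-input twins with $D=I$ and arbitrarily small $\mu$.*

*Proof.* For small $k>0$, take $M=\operatorname{diag}(1,3)$, $K=kI_2$, $a=k$ and $X=\begin{bmatrix}1&\rho\\\rho&1\end{bmatrix}$. Then

$$MZ=\frac{k\rho}2\begin{bmatrix}0&-1\\3&0\end{bmatrix},\qquad Q=2k\begin{bmatrix}1&\rho(1+k/2)\\\rho(1+k/2)&1\end{bmatrix}.$$

With $c_1=\frac{1-m}{1+m}$ and $c_2=\frac{3(3-m)}{3+m}$, equation (12) becomes

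$$\mathcal N=\begin{bmatrix}1+kc_1&\rho(1+kc_1-k/2)\\\rho(1+kc_2+3k/2)&1+kc_2\end{bmatrix}+\xi\big(I+O(k)\big).$$

For $\rho=(1-\epsilon k^2)/(1+k/2)$ and $\xi=\chi k^2$, this gives

$$k^{-2}\det\mathcal N=h(m)+2\epsilon+2\chi+O(k),\qquad h(m)=1-\tfrac12c_1+\tfrac32c_2.\tag{13}$$

The remainder is analytic in all parameters. We have $h(3)=1.25$, $h(9)=-0.85$ and $h'<0$ on $[3,9]$.

For the first claim, take $m=9$ and $\epsilon=1/10$. By (13), $\det\mathcal N$ vanishes at some $\chi\in[1/10,1]$. The eigenvalues of $\operatorname{diag}(Q,2a\xi)/(2k)$ are $2-k^2/10$, $k^2/10$ and $\chi k^2$. The condition number is therefore less than $20/k^2$, and Lemma 4 applies with $k=\sqrt{20/\kappa}$. The case $\kappa=\infty$ follows by letting $k\to0$.

For the second claim, fix a small $k$ and take $\epsilon=\chi=0$. By (13), $\det\mathcal N$ has a simple zero $m_0\in(3,9)$. Put $w=(\mathcal N_{22},-\mathcal N_{21})^T\ne0$, so that $\mathcal Nw=(\det\mathcal N,0)^T$. Consider the equations

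$$2k\xi-2mt^2z^Tw=0,\qquad\det\big(Q+t^2(Mzw^T+wz^TM)\big)=0,\qquad\det\mathcal N=0$$

in the unknowns $(\xi,\rho,m)$. At $t=0$ they have the solution $(0,(1+k/2)^{-1},m_0)$, where the Jacobian is triangular with nonzero diagonal. The implicit function theorem gives a nearby solution for small $t\ne0$.

For this solution, (11) has only one nonzero block, which has zero determinant and positive trace. Thus $\Phi(K_t)=\Phi(K_{-t})=ff^T$ for a vector $f$. Since $Xw\ne0$, Lemma 3 with $F=Jf$ gives twins with $\mu\le27k$. □

### C. Large Networks with Uniform Damping

By Theorem 3, heavily and uniformly damped twins must have many vertices. To find them, let $M=I$, $m=1$, $X=\Gamma^2$ with $\Gamma\succ0$, and $B=\Gamma^{-1}K\Gamma$. Equations (9) and (12) become

$$\Gamma^{-1}Q\Gamma^{-1}=\Psi(B):=B+B^T+\tfrac12\big(B^2+(B^T)^2\big)-BB^T,\tag{14}$$

$$2\Gamma^{-1}\mathcal N\Gamma^{-1}=(2+a)I+B^T-2B+\xi\Gamma^{-1}\big((2-a)I+K\big)\Gamma^{-1}.\tag{15}$$

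We need a matrix $B$ with small eigenvalues for which $2B-B^T$ has an eigenvalue near 2. Its building block is a triangular matrix that is nearly symmetric, adapted from the example of Kahan [12].

**Lemma 5.** *There is an absolute constant $C$ with the following property. For every sufficiently large $N$, there are a lower triangular $B\in\mathbb R^{2N\times2N}$ and a positive vector $w$ such that*

$$B_{ii}>0,\quad|B_{ij}|\le C/N,\quad\max_iw_i\le C\min_iw_i,\quad\Psi(B)\succcurlyeq0,\quad(2I+B^T-2B)w=0.$$

*Proof.* Let $b$ be a large constant, to be fixed below. For $N>b$, put $\beta=b/N$, $\rho=(1-\beta)/(1+\beta)$ and

$$\psi(\zeta)=\ln\Big(1+\beta\frac{1+\zeta}{1-\zeta}\Big)=\sum_{j\ge0}\psi_j\zeta^j,\qquad\psi_0=\ln(1+\beta),\quad\psi_j=\frac{1-\rho^j}j\ \ (j\ge1).$$

Let $T_0$ be the $N\times N$ lower triangular Toeplitz matrix with entries $\psi_{i-j}$, and let $S_0$ and $A_0$ be its symmetric and skew-symmetric parts. They are the compressions, to polynomials of degree less than $N$, of multiplication by $\operatorname{Re}\psi$ and by $\mathrm i\operatorname{Im}\psi$ on the unit circle. There, $\operatorname{Re}\psi=-\ln\cos(\operatorname{Im}\psi)\ge\frac12(\operatorname{Im}\psi)^2$. Bessel's inequality thus gives $A_0^TA_0\preccurlyeq2S_0$.

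The numbers $\psi_j$ decrease for $j\ge1$, with $\psi_1\le2\beta$ and $\psi_N\ge1/(2N)$. Hence all entries of $S_0$ lie in $[1/(4N),b/N]$. Since $1-\rho\ge\beta$,

$$\|S_0\|\ge\frac{\mathbf 1^TS_0\mathbf 1}N\ge\sum_{j=1}^N\Big(1-\frac jN\Big)\psi_j\ge\ln N+\ln(1-\rho)-1\ge\ln b-1.$$

Divide $T_0,S_0,A_0$ by $\|S_0\|$ to obtain $T,S,A$. Then

$$\|S\|=1,\qquad A^TA\preccurlyeq\epsilon^2S,\qquad\epsilon^2:=2/(\ln b-1).\tag{16}$$

Let $p$ be the unit Perron vector of $S$. Since $Sp=p$, the ratio of any two entries of $p$ is at most $4b$. Define

$$r_1=p-3Ap,\qquad r_2=-p-9Ap,\qquad B=\begin{bmatrix}T&0\\r_2r_1^T/\sqrt2&3T\end{bmatrix},\qquad w=\begin{bmatrix}p\\\sqrt2\,p\end{bmatrix}.$$

For fixed $b$, the entries of $r_1,r_2$ are $O(N^{-1/2})$, so those of $B$ are $O(1/N)$. The two diagonal blocks of $2I+B^T-2B$ map $p$ to $r_1$ and $r_2$, respectively. Together with $r_1^Tp=1$ and $r_2^Tp=-1$, this gives $(2I+B^T-2B)w=0$.

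It remains to prove that $\Psi(B)\succcurlyeq0$. Write $B=B_0+B_1$, where $B_0$ results from replacing $A$ by zero, and put $\hat S=\operatorname{diag}(S,S)$. The plane spanned by $(p,0)$ and $(0,p)$ reduces both $B_0$ and $\hat S$. On this plane,

$$B_0=\begin{bmatrix}1&0\\-1/\sqrt2&3\end{bmatrix},\qquad\Psi(B_0)=\begin{bmatrix}2&-\sqrt2\\-\sqrt2&11/2\end{bmatrix}\succcurlyeq I.$$

On its complement, $B_0=\operatorname{diag}(S,3S)$ and $\Psi(B_0)=2B_0$. Hence $\Psi(B_0)\succcurlyeq\hat S$.

By (16), $|Ap|\le\epsilon$, and every $y\in\mathbb R^N$ satisfies

$$|Sy|,\ |p^Ty|\le(y^TSy)^{1/2},\qquad|Ay|,\ |(Ap)^Ty|\le\epsilon\,(y^TSy)^{1/2}.$$

The diagonal blocks of $B_1$ are $A$ and $3A$, and each term of its remaining block contains a factor $Ap$. For $y\in\mathbb R^{2N}$ and $\sigma^2=y^T\hat Sy$, it follows that

$$|B_0y|,|B_0^Ty|=O(\sigma),\qquad|B_1y|,|B_1^Ty|=O(\epsilon\sigma),\qquad y^TB_1y=O(\epsilon\sigma^2),$$

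with constants independent of $b$ and $N$. Since $y^T\Psi(B)y=2y^TBy+(B^Ty)^TBy-|B^Ty|^2$, we obtain $y^T\Psi(B)y\ge(1-O(\epsilon))\sigma^2$. This is nonnegative once $b$ is a sufficiently large absolute constant. □

We next perturb $B$ into a matrix that is diagonally similar to a dominant symmetric one, while keeping an exact null vector in (15).

**Proposition 3.** *There are absolute constants $C,N_0$ such that $\mu_{\rm u}^*(n,\kappa)\le C/N$ for every integer $N\ge N_0$ with $n\ge4N+4$ and $\kappa\ge e^{CN}$.*

*Proof.* Take $B,w$ from Lemma 5 and a small constant $\gamma\in(0,1/2)$. The constants in the $O$-terms below are independent of $\gamma$ and $N$. Put

$$a=1/N,\qquad\Gamma=\operatorname{diag}(\gamma,\gamma^2,\dots,\gamma^{2N}),\qquad\xi=\gamma^{4N+2}/N.$$

Let $B'$ be strictly upper triangular with $B'_{ij}=\gamma^{2(j-i)}B_{ji}$. Its absolute row and column sums are $O(\gamma^2/N)$. For a diagonal matrix $\Lambda$, set

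$$\tilde B=B+aI+B'+\Lambda,\qquad K=\Gamma\tilde B\Gamma^{-1},\qquad X=\Gamma^2.$$

Then $K$ is symmetric, with $K_{ij}=\gamma^{j-i}B_{ji}$ for $i<j$.

Let $R(\Lambda)$ be the matrix (15) with $\tilde B$ in place of $B$. We have $\|\xi\Gamma^{-2}\|\le\gamma^2/N$ and $(2I+B^T-2B)w=0$. Since the entries of $w$ are comparable, $(R(0)w)_i=O(\gamma^2/N)\,w_i$. Moreover, $R(\Lambda)=R(0)-(I-\xi\Gamma^{-2})\Lambda$. The choice

$$\Lambda_{ii}=\frac{(R(0)w)_i}{(1-\xi\gamma^{-2i})\,w_i}=O(\gamma^2/N)$$

gives $R(\Lambda)w=0$, so $\mathcal N$ is singular.

The diagonal entries of $K$ lie between $(1-O(\gamma^2))/N$ and $O(1/N)$, and its off-diagonal absolute row sums are $O(\gamma/N)$. Also, $\Psi(B+aI)=\Psi(B)+2aI$ and $\|B\|=O(1)$, so

$$\frac{2-O(\gamma^2)}N\,I\preccurlyeq\Psi(\tilde B)\preccurlyeq O(1)\,I.$$

Fix $\gamma$ small enough. Then $K$ is dominant, $\|K\|=O(1/N)$ and $Q=\Gamma\Psi(\tilde B)\Gamma\succ0$. The condition number of $\operatorname{diag}(Q,2a\xi)$ is $O(N^2\gamma^{-4N-2})$, which is less than $e^{CN}$. Lemma 4 with $d=2N$ completes the proof. □

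### D. Damping Thresholds

We can now answer Problem 1.

**Theorem 4.** *Under Assumption 1, for all $n\ge8$ and $1<\kappa\le\infty$,*

$$\mu^*(n,\kappa)\asymp\frac1{(\kappa-1)^2}+\frac1{\sqrt\kappa},\qquad\mu_{\rm u}^*(n,\kappa)\asymp\frac1{(\kappa-1)^2}+\frac1{\ln\kappa}+\frac1n,$$

*where the terms containing $\kappa$ are zero if $\kappa=\infty$. For $\kappa=1$, there are no twins.*

*Proof.* The last claim follows from Theorem 1. For $1<\kappa\le2$, the same theorem gives

$$\mu_{\rm u}^*\ge\mu^*\ge\frac{(3-\kappa)(3\kappa-1)}{4(\kappa-1)^2}\ge\frac1{(\kappa-1)^2},$$

and this term dominates the others up to a constant. For $\kappa\ge2$, the term $(\kappa-1)^{-2}$ is dominated by the others. In this range, Theorem 2 gives $\mu^*\ge1/(10\sqrt\kappa)$. Theorem 3 gives $\mu_{\rm u}^*\ge\max\{2/(n-1),\,1/(2+\ln\kappa)\}$, because $\operatorname{tr}K\le(n-1)\mu$.

The upper bound on $\mu^*$ follows from Proposition 1 for $\kappa<\kappa_0$, and from Proposition 2 otherwise. For $\mu_{\rm u}^*$, put $N=\lfloor\min\{n/4-1,\,C^{-1}\ln\kappa\}\rfloor$ with $C$ from Proposition 3. If $N\ge N_0$, that proposition gives the bound. If $N<N_0$, then $1/n+1/\ln\kappa$ exceeds a positive absolute constant, and Proposition 1 suffices. □

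## V. THREE-VERTEX NETWORK EXAMPLE

Let $n=3$ and $M=D=I$, and take a single input with $U^TF$ a nonzero multiple of $\mathbf e_1$. For

$$K_\pm=\begin{bmatrix}k&\pm b\\\pm b&a\end{bmatrix},\qquad X=\operatorname{diag}(x_1,x_2),$$

the matrix $\Phi(K_\pm)$ has diagonal entries $2kx_1+b^2(x_1-x_2)$ and $2ax_2-b^2(x_1-x_2)$. Its off-diagonal entry is $\pm b\big(x_1+x_2-\frac12(k-a)(x_1-x_2)\big)$. Hence, if $a,b>0$ and

$$k=a+2+2b^2/a,\tag{17}$$

then $K_+$ and $K_-$ have the same position Gramian, which is a multiple of $\operatorname{diag}(2a+b^2,b^2)$.

First, let $F=\mathbf e_1$, and let the columns of $U$ be $(2,-1,-1)^T/\sqrt6$ and $(0,-1,1)^T/\sqrt2$. The values $k=9/2$, $a=3/2$ and $b=\sqrt3/2$ satisfy (17) and give

$$L_+=\begin{bmatrix}3&-2&-1\\-2&2&0\\-1&0&1\end{bmatrix},\qquad L_-=\begin{bmatrix}3&-1&-2\\-1&1&0\\-2&0&2\end{bmatrix},\qquad\mathcal D=\frac16\begin{bmatrix}0&2&2\\2&0&1\\2&1&0\end{bmatrix}.$$

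The driven mass is joined to two others by springs of stiffness 1 and 2, and $\mathcal D$ does not reveal which spring is the stiffer one. The velocity dissimilarities of [1] do reveal it: their squares are $13/24$ across the stiff spring and $5/12$ across the soft one.

Second, let the columns of $U$ be $(1,-1,0)^T/\sqrt2$ and $(1,1,-2)^T/\sqrt6$, and let $F$ be the first column. At $b=0$, the edge weights under (17) are $1+a/3$, $a/3$ and $a/3$. For small $b>0$, the matrices $UK_\pm U^T$ are therefore twins with positive weights. Their trace $2+2a+2b^2/a$ can be arbitrarily close to 2. Thus the constant in condition 1) of Theorem 3 is best possible, even for one input.

This ambiguity persists under perturbation. The Jacobian of $\Phi$ with respect to $(k,a,b)$ has determinant of modulus $2b^2(x_1-x_2)^2(x_1+x_2)\ne0$. For the fixed input, $K\mapsto X$ is thus a local diffeomorphism at both $K_+$ and $K_-$. Every Laplacian near $UK_+U^T$ consequently has a twin near $UK_-U^T$.

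## VI. CONCLUSION

For known inertia, damping and input matrices and $n\ge8$, we have determined, up to absolute constants, the worst-case damping level at which vertex dissimilarities cease to determine a second-order network. Far from equilibrium, the threshold decays like $\kappa^{-1/2}$ for general damping, but only like $1/\ln\kappa+1/n$ for uniform damping. Apart from the trace condition, the constants have not been optimized, and those in Proposition 3 are very large.

The networks in Proposition 3 use an input matrix of full rank. It remains open whether, under uniform damping and with a single input, a bound on $\mu$ independent of $n$ excludes twins.
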